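\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{When Can We Tell Whether Heteroskedasticity Matters?\\
\large A Minimax Theory of Contrast-Specific Relevance}
\author{Claude}
\date{Autonomous unpublished manuscript}

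\begin{document}
\maketitle

\begin{abstract}
The directional identity of \citet{Hounyo} expresses the ratio $R(a)$ of the true to the pooled variance of a least squares contrast through a covariance between directional leverage and the unknown error variances. We determine how accurately the identity can be evaluated from data, simultaneously over an arbitrary family of contrasts. Put independent random signs in place of the variances and take the largest absolute covariance over the family. Up to constants, the distribution of this quantity gives the minimax error for $R(\cdot)$ at every sample size and every confidence level. The result holds under bounded fourth moments for each fixed design with leverages bounded below one half, so the number of regressors $k$ may be proportional to the sample size $n$. The numbers four and one half cannot be relaxed. A necessary and sufficient condition for uniform consistency follows. In Gaussian designs all contrasts can be handled at once when $k=o(n)$, whereas the ratio built from White's estimator can diverge once $k/\sqrt n\to\infty$. The main tool is an estimator of the mean of a quadratic form that has sub-Gaussian error under four moments and is invariant to the regression coefficients.
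\end{abstract}

\section{Introduction}

A regression table seldom reports one estimand. It lists many coefficients, and the text around it discusses their differences, subgroup effects and fitted values. A researcher who compares robust and classical standard errors across all of these will notice the contrasts where the two disagree most. Some of those disagreements reflect the error variances. Others are sampling noise, made conspicuous by the search. To separate them one must know how well the effect of heteroskedasticity can be measured for many contrasts together.

\citet[Theorem 1]{Hounyo} identifies what is to be measured. In normalized form, his directional identity states that the heteroskedasticity relevance ratio of a contrast $a'\beta$ satisfies
\[
R(a)-1=n\Cov_n\{w_i(a),\,\sigma_i^2/\bar\sigma^2\},
\]
where $w_i(a)$ is the share of observation $i$ in the directional leverage of the contrast. The right side involves $n$ unknown variances. Hounyo replaces them by squared residuals, and proves consistency and root-$n$ asymptotic normality for one prespecified contrast with a fixed number of regressors. This paper gives a version of the identity that uses only the data, holds over any family of contrasts, and has a remainder of the smallest possible order.

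\paragraph{The main result.}
Let $\cA$ be a family of contrasts, let $\eps_1,\dots,\eps_n$ be independent fair signs, and set
\[
\Xi=\sup_{a\in\cA}\bigl|n\Cov_n\{w_i(a),\eps_i\}\bigr|.
\]
We call $\Xi$ the \emph{chance relevance} of $\cA$. It measures how strongly a variance pattern chosen by coin flips would affect the most affected contrast, and its law depends only on the regressors and $\cA$. We construct from the residuals a nonnegative profile $\widetilde v$ such that $\widetilde R(a)=1+n\Cov_n\{w_i(a),\widetilde v_i\}$ satisfies
\[
\Pb\Bigl(\sup_{a\in\cA}|\widetilde R(a)-R(a)|>C\delta\Bigr)\le C\,\Pb(\Xi>\delta)
\qquad\text{for all }\delta\ge0 .
\]
The constant does not depend on $n$, $k$ or $\cA$. Conversely, in the same design, every estimator makes an error larger than $\delta/15$ with probability at least $\frac14\Pb(\Xi>\delta)$ under some Gaussian error law.

\paragraph{Why consistency for each contrast is not enough.}
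One large error inflates White's estimator for the contrasts that lean on that observation, and a rich family contains such contrasts wherever the error falls. We show that the largest plug-in ratio can be of order $k/\sqrt n$ while every true ratio is at most two. In Gaussian designs this is a defect of the estimator, since $\widetilde R$ has uniform error $O_p(\sqrt{k/n})$. In some grouped designs with the same $n$ and $k$, no estimator is uniformly consistent. Chance relevance tells the two situations apart.

\paragraph{Contributions and scope.}
There are three contributions. First, we give a penalized quadratic form that concentrates under four moments as the ordinary form does under Gaussian errors (Proposition~\ref{prop:principle}). Second, we obtain the minimax error for the relevance ratio, design by design and family by family (Theorem~\ref{thm:main}). Third, we characterize uniform consistency and show that the moment and leverage thresholds are sharp. The bounds are sharp up to constant factors and do not supply a limit law. The constant $C$ from our proof is very large, and we do not claim that $\widetilde R$ can be computed efficiently.

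\paragraph{Related literature.}
One line of work extends the estimator of \citet{White} to many regressors. Inverting the entrywise square of the residual projection removes its bias, a device due to \citet{HRK}. \citet{CJN} prove that the corrected estimator is consistent for a fixed number of coefficients when leverages stay below one half. \citet{DSYZ} study its existence, its approximate normality, and its Euclidean error for the vector of coefficient variances. Leave-out alternatives are developed by \citet{KSS} and \citet{Jochmans}, and \citet{CKR} analyze the sandwich estimator for a given contrast in growing dimension. We borrow the bias correction. To our knowledge, this literature has no matching upper and lower bounds over general families of contrasts.

A second line concerns mean estimation with heavy tails, beginning for our purposes with \citet{Catoni}. \citet{LM} treat general norms, and \citet{AZ} obtain optimal covariance estimators under four moments. The closest work in method is \citet{BM}, who combine scalar robust estimators along a generic chain and attain a Gaussian-width bound for i.i.d.\ data. We use their idea, together with the theorem of \citet{BL}, which lets us reach the smaller sign-based quantity that matches our lower bound. If $\beta$ and the error scale were known, Catoni's estimator applied to the independent variables $u_i^2$ would supply the scalar step. With $\beta$ unknown, a single outlier can enter all $n$ residuals, and the scalar step becomes the main difficulty.

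A third line supplies the techniques for that step. The benchmark is the Hanson--Wright inequality \citep{RV}, which requires sub-Gaussian errors. Penalized observation-specific shifts are used for outlier detection by \citet{SO}. Our upper-tail argument uses Gaussian change of measure in the manner of \citet{CG}. That lower tails of quadratic forms need only four moments is the theme of \citet{Oliveira}. We also use Maurey's random rounding \citep{Pisier} and a union bound weighted by code length \citep{BC}.

Section~\ref{sec:principle} states the result on quadratic forms, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:rates} derives rates and confidence bands, and Section~\ref{sec:plugin} examines the plug-in ratio. Section~\ref{sec:examples} contains examples. Sections~\ref{sec:practice} and~\ref{sec:conclusion} give practical comments and open questions. The longer proofs are in the appendix.

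\section{A Concentration Principle for Quadratic Forms}
\label{sec:principle}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

Let $B$ be a positive semidefinite $n\times n$ matrix. Write $b_i=B_{ii}$, $r_i=(B^2)_{ii}$ and $\kappa_i=\frac1{10}\sqrt{b_i}\log(1/b_i)$, with $\kappa_i=0$ if $b_i=0$. For a constant $C_0$, define
\begin{align}
\phi_i(s)&=\min\bigl\{\kappa_i|s|,\ C_0\log(e+r_i^{1/4}|s|)\bigr\},\label{eq:pen}\\
F_B(y)&=\inf_{s\in\R^n}\Bigl\{\tfrac12(y-s)'B(y-s)+\sum_{i=1}^n\phi_i(s_i)\Bigr\}.\label{eq:F}
\end{align}
Each coordinate of $y$ may be moved before the form is evaluated. Small moves have a linear price and large moves a logarithmic one.

\begin{proposition}[Concentration under four moments]
\label{prop:principle}
There are absolute constants $c_0\in(0,1)$ and $C_0,C_1<\infty$ with the following property. Let $B$ be positive semidefinite with $\|B\|\le c_0$. Let $u_1,\dots,u_n$ be independent, with $\E u_i=0$, $\E u_i^2=\sigma_i^2$ and $\E u_i^4\le1$. Then for all $p\ge1$,
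\[
\Pb\Bigl(\Bigl|2F_B(u)-\sum_{i=1}^nb_i\sigma_i^2\Bigr|>C_1(\|B\|_F^2+p)\Bigr)\le e^{-p}.
\]
\end{proposition}

The proof is in Appendices~\ref{app:upper}--\ref{app:finish}.

The reason for the form \eqref{eq:F} is that $F_B(y+z)=F_B(y)$ whenever $Bz=0$. In a regression with $BX=0$ we can therefore evaluate $F_B(u)$ without knowing $\beta$. Truncating the errors one by one would require observing them.

\section{Linear Regression and a Feasible Directional Identity}
\label{sec:main}

Let $y=X\beta+u$, where $X$ is a fixed $n\times k$ matrix of rank $k$ with rows $x_i'$, and $\beta\in\R^k$ is unrestricted. Put $H=X(X'X)^{-1}X'$, $h_i=H_{ii}$, $M=I-H$ and $\hat u=My$. Let $\sigma_i^2=\E u_i^2$, $\Sigma=\diag(\sigma_i^2)$ and $\bar\sigma^2=n^{-1}\sum_i\sigma_i^2$. Following \citet{Hounyo}, define for $a\ne0$
\[
\ell_i(a)=\{a'(X'X)^{-1}x_i\}^2,\qquad
w_i(a)=\frac{\ell_i(a)}{\sum_j\ell_j(a)},\qquad
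R(a)=\frac{\operatorname{Var}(a'\hat\beta)}{\bar\sigma^2a'(X'X)^{-1}a}.
\]
Set $v_i=\sigma_i^2/\bar\sigma^2$ and $t_i(a)=w_i(a)-1/n$. With uncorrelated errors, $\operatorname{Var}(a'\hat\beta)=\sum_i\ell_i(a)\sigma_i^2$. Since also $\sum_i\ell_i(a)=a'(X'X)^{-1}a$, one obtains his identity
\begin{equation}
R(a)-1=t(a)'v=n\Cov_n\{w_i(a),v_i\},
\label{eq:identity}
\end{equation}
where $\Cov_n$ is the covariance over $i=1,\dots,n$.

\begin{assumption}[Errors]
\label{ass:errors}
The $u_i$ are independent and centered, $0<\bar\sigma^2<\infty$, and $\max_i\E u_i^4\le K^2\bar\sigma^4$ for a known $K\ge3$.
\end{assumption}

Let $\cP$ be the set of all laws of $y$ allowed by this assumption. The scale $\bar\sigma^2$ is unknown. The errors may be skewed, and their variances need not be a smooth function of anything. The profile $v$ lies in $\mathcal V=\{z\in[0,K]^n:\sum_iz_i=n\}$.

\begin{assumption}[Design]
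\label{ass:design}
The matrix $M\circ M=(M_{ij}^2)$ has smallest eigenvalue at least $\gamma>0$.
\end{assumption}

We have $M\circ M=I-2\diag(h_i)+H\circ H$, and $H\circ H$ is positive semidefinite. So the assumption holds whenever $\max_ih_i\le(1-\gamma)/2$. It implies $M_{ii}\ge M_{ii}^2\ge\gamma$. Assumptions 1--4 of \citet{Hounyo} force $\max_ih_i\to0$, and so imply both of ours for large $n$ and a suitable $K$.

We first estimate one linear function of $v$ at one confidence level. For $p\ge1$ define the norm
\[
\|d\|_{(p)}=\min\{\|d^1\|_1+\sqrt p\,\|d^2\|:\ d=d^1+d^2\}.
\]
It satisfies $\|d\|_{(4p)}\le2\|d\|_{(p)}$, and it equals $\|d\|_1$ when $p\ge n$.

\begin{lemma}[One linear function of the variances]
\label{lem:scalar}
Under Assumptions~\ref{ass:errors} and~\ref{ass:design} there is $C_2=C_2(K,\gamma)\ge K$ with the following property. For each $d\in\R^n$ and $p\ge1$, some function $T(d,p)$ of $\hat u$ satisfies
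\[
\sup_{P\in\cP}P\bigl(|T(d,p)-d'v|>C_2\|d\|_{(p)}\bigr)\le C_2e^{-p}.
\]
For $p\ge n$ one can take $T(d,p)=0$.
\end{lemma}

The statistic is built from \eqref{eq:F}; see Appendix~\ref{app:scalar}.

Now fix a nonempty family $\cA\subset\R^k\setminus\{0\}$ and a vector $\eps$ of independent fair signs. Write
\[
\|z\|_{\cA}=\sup_{a\in\cA}|t(a)'z|,\qquad
\Xi=\|\eps\|_{\cA},\qquad
\rho_p=(\E\,\Xi^p)^{1/p},\qquad \rho=\rho_1 .
\]
The loss of an estimator $\check R$ is $\cL(\check R)=\sup_{a\in\cA}|\check R(a)-R(a)|$, which we require to be measurable.

\begin{theorem}[Feasible directional identity]
\label{thm:main}
Under Assumptions~\ref{ass:errors} and~\ref{ass:design} there is $C=C(K,\gamma)\ge1$ such that the following hold for all $n$, $k$, $X$ and $\cA$.
\begin{enumerate}
\item[(i)] There is a function $\widetilde v$ of $\hat u$, with values in $\mathcal V$, such that $\widetilde R(a)=1+n\Cov_n\{w_i(a),\widetilde v_i\}$ satisfies
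\[
\sup_{P\in\cP}P\bigl(\cL(\widetilde R)>C\delta\bigr)\le C\,\Pb(\Xi>\delta)\qquad\text{for all }\delta\ge0 .
\]
\item[(ii)] Every estimator $\check R$ satisfies
\[
\sup_{P\in\cP}P\bigl(\cL(\check R)>\delta/15\bigr)\ge\tfrac14\,\Pb(\Xi>\delta)\qquad\text{for all }\delta\ge0 .
\]
This remains true if $\beta$ is known and the errors are Gaussian.
\item[(iii)] For every $p\ge1$,
\[
\frac{\rho_p}{60}\le\inf_{\check R}\sup_{P\in\cP}\bigl\{\E_P\cL(\check R)^p\bigr\}^{1/p}\le C^2\rho_p .
\]
\end{enumerate}
\end{theorem}

The proof uses three published facts, in which $C_*$ is an absolute constant.
\begin{enumerate}
\item[(F1)] For each bounded nonempty $\mathcal T\subset\R^n$ there are sets $U_j\subset\R^n$ with $1\le|U_j|\le2^{2^j}$ such that every $t\in\mathcal T$ splits as $t=t^1+t^2$ with
\[
\|t^1\|_1+\sum_{j\ge0}2^{j/2}\min_{z\in U_j}\|t^2-z\|\le C_*\,\E\sup_{z\in\mathcal T}z'\eps .
\]
This is \citet[Theorem 1.1]{BL} followed by the majorizing measure theorem \citep[Chapter 2]{Talagrand}.
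\item[(F2)] For $p\ge2$, $\|t\|_{(p)}\le C_*(\E|t'\eps|^p)^{1/p}$ \citep{Hitczenko}.
\item[(F3)] For $1<p<q$, $\rho_q\le\{(q-1)/(p-1)\}^{1/2}\rho_p$. This is the Kahane--Khintchine inequality \citep[Section 1.3]{dlPG}.
\end{enumerate}

\begin{proof}
\emph{Step 1: Construction.}
Apply (F1) to $\mathcal T=\{t(a):a\in\cA\}$; the right side is at most $C_*\rho$. For $j\ge1$ let $D_j=U_j\cup\{z-z^*:z\in U_j,\ z^*\in U_{j-1}\}$, so that $|D_j|\le2^{2^{j+1}}$. Define the polytopes
\[
\mathcal C_j=\bigl\{z\in\mathcal V:\ |d'z-T(d,2^{j+2})|\le2C_2\|d\|_{(2^j)}\text{ for all }d\in D_j\bigr\}.
\]
If $2^j\ge n$, then $\mathcal C_j=\mathcal V$. Hence there is a least $\hat m\ge1$ for which $\bigcap_{j\ge\hat m}\mathcal C_j$ is nonempty. Let $\widetilde v$ be the point of smallest Euclidean norm in this intersection. Intersecting confidence sets to serve all confidence levels follows \citet{DLLO}.

\emph{Step 2: Chaining.}
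Fix $m\ge1$. By Lemma~\ref{lem:scalar}, the event $v\in\bigcap_{j\ge m}\mathcal C_j$ fails with probability at most
\[
\sum_{j\ge m}2^{2^{j+1}}C_2e^{-2^{j+2}}\le2C_2e^{-2^{m+1}}.
\]
On this event $\hat m\le m$. So $\Delta=\widetilde v-v$ satisfies $|d'\Delta|\le4C_2\|d\|_{(2^j)}$ for all $d\in D_j$ and $j\ge m$, and also $\|\Delta\|_\infty\le K$. Take $t=t^1+t^2\in\mathcal T$ and let $z_j\in U_j$ be nearest to $t^2$. Then $z_j\to t^2$, and
\[
|t'\Delta|\le K\|t^1\|_1+4C_2\|z_m\|_{(2^m)}+4C_2\sum_{j>m}2^{j/2}\|z_j-z_{j-1}\|.
\]
Moreover $\|z_m\|_{(2^m)}\le\|t\|_{(2^m)}+\|t^1\|_1+2^{m/2}\|t^2-z_m\|$. By (F1), (F2) and \eqref{eq:identity}, we get $\cL(\widetilde R)\le C_3\rho_{2^m}$ with $C_3=C_3(K,\gamma)$. Choosing $m$ with $2^m\le p<2^{m+1}$ gives
\begin{equation}
P\bigl(\cL(\widetilde R)>C_3\rho_p\bigr)\le2C_2e^{-p}\qquad(p\ge2).
\label{eq:moment}
\end{equation}

\emph{Step 3: From moments to tails.}
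We use the Paley--Zygmund argument of \citet{dlPMS}. Let $\alpha=\Pb(\Xi>\delta)$. If $\alpha\ge e^{-6}$, then (i) holds for any $C\ge e^6$. If $\alpha=0$, then $\rho_p\le\delta$ for all $p$, and we let $p\to\infty$ in \eqref{eq:moment}. Otherwise put $p=\frac13\log(1/\alpha)>2$. The Paley--Zygmund inequality for $\Xi^p$ and (F3) give
\[
\Pb(\Xi>\rho_p/2)\ge(1-2^{-p})^2(\rho_p/\rho_{2p})^{2p}\ge\tfrac9{16}3^{-p}>\alpha .
\]
Thus $\rho_p<2\delta$ and $\rho_{3p}\le\sqrt5\rho_p\le5\delta$. Applying \eqref{eq:moment} at $3p$ proves (i).

\emph{Step 4: Lower bound.}
We use a hypercube prior, as in Assouad's method. Let $\beta=0$, draw $\eps$, and given $\eps$ let the $y_i$ be independent $N(0,1+\eps_i/4)$. These laws lie in $\cP$ because $3(5/3)^2\le9$. Their marginal densities $f_\pm$ satisfy $f_+\ge\sqrt{3/5}\,f_-$, so $2f_\pm-f_-$ are densities.

We may therefore generate $y$ as follows. Draw a uniformly random subset $J$ of $\{1,\dots,n\}$, independent of $\eps$. Draw $y_i$ from $f_-$ if $i\in J$, and from $2f_{\eps_i}-f_-$ otherwise. Write $\eps=V+U$, with $V$ supported on $J$ and $U$ on its complement, and let $\eps^*=U-V$. Then $(y,\eps)$ and $(y,\eps^*)$ have the same law.

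Let $D,D^*\in[3/4,5/4]$ be the average variances under $\eps$ and $\eps^*$. As $t(a)'\one=0$, identity \eqref{eq:identity} gives
\[
R_\eps(a)-R_{\eps^*}(a)=\tfrac14\,t(a)'\Bigl\{\Bigl(\frac1D+\frac1{D^*}\Bigr)V+\Bigl(\frac1D-\frac1{D^*}\Bigr)U\Bigr\}.
\]
Hence $W=\sup_{a\in\cA}|R_\eps(a)-R_{\eps^*}(a)|\ge\frac25\|V\|_{\cA}-\frac2{15}\|U\|_{\cA}$. Given $\eps$, the event $\|V\|_{\cA}\ge\|U\|_{\cA}$ has probability at least one half, since $J$ and its complement are equally likely. On it, $W\ge\frac4{15}\|V\|_{\cA}\ge\frac2{15}\Xi$. The losses of $\check R(y)$ at $\eps$ and at $\eps^*$ have the same law and sum to at least $W$. Therefore, under the prior,
\[
2\,\Pb\bigl(\cL(\check R)>\delta/15\bigr)\ge\Pb(W>2\delta/15)\ge\tfrac12\Pb(\Xi>\delta).
\]
This proves (ii). The prior does not depend on $\delta$, so integrating this bound and (i) against $p\delta^{p-1}d\delta$ gives (iii).
\end{proof}

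The lower bound is proved with Gaussian errors and known coefficients. The upper bound allows heavy tails and a number of unknown coefficients proportional to $n$. Together these two complications cost only a constant factor.

\begin{corollary}[Uniform consistency]
\label{cor:consistency}
Consider a sequence of designs and families, with $K$ and $\gamma$ fixed. There are estimators with $\cL\to0$ in probability, uniformly over $\cP$, if and only if $\rho\to0$.
\end{corollary}

\begin{proof}
By parts (i) and (ii), such estimators exist exactly when $\Xi\to0$ in probability. Since $0\le\Xi\le2$, this is equivalent to $\rho\to0$.
\end{proof}

\section{Chance Relevance and Information Weights}
\label{sec:rates}

The information weights give simple bounds on $\rho$. Note that
\[
\|t(a)\|^2=\sum_iw_i(a)^2-\frac1n\le\max_iw_i(a).
\]

\begin{proposition}[Explicit rates]
\label{prop:rates}
For a single contrast, $\rho_2=\|t(a)\|$. For $m$ contrasts,
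\[
\rho\le\sqrt{2\log(2m)}\,\max_{a\in\cA}\|t(a)\|.
\]
For the family of all contrasts, with $z_i=(X'X)^{-1/2}x_i$ and $\bar\eps=n^{-1}\sum_i\eps_i$,
\begin{equation}
\Xi=\Bigl\|\sum_i(\eps_i-\bar\eps)z_iz_i'\Bigr\|,\qquad
\rho\le\sqrt{2\log(2k)\max_ih_i}+n^{-1/2}.
\label{eq:all}
\end{equation}
\end{proposition}

\begin{proof}
The first claim is a variance calculation, and the second is the sub-Gaussian maximal inequality. For the third, $w_i(a)=(z_i'f)^2$, where $f$ is the unit vector proportional to $(X'X)^{-1/2}a$. This gives the formula for $\Xi$. Symmetric $k\times k$ matrices satisfy $\E\|\sum_i\eps_iA_i\|\le\{2\log(2k)\|\sum_iA_i^2\|\}^{1/2}$ \citep[Theorem 4.1.1]{Tropp}. Take $A_i=z_iz_i'$, and use $A_i^2=h_iA_i$, $\sum_iA_i=I$ and $\E|\bar\eps|\le n^{-1/2}$.
\end{proof}

For one contrast with $\max_iw_i(a)=O(1/n)$, this recovers the root-$n$ rate of \citet[Theorem 2]{Hounyo}. The rate now holds with sub-Gaussian tails in finite samples, and $k$ may be proportional to $n$. Moreover $\max_iw_i^2\le\sum_iw_i^2\le\max_iw_i$. So under our assumptions his condition $\max_iw_i(a)\to0$ is both necessary and sufficient for consistency uniformly over $\cP$ as $n\to\infty$.

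\begin{corollary}[Simultaneous confidence bands]
\label{cor:bands}
Let $\delta_\alpha=\min\{\delta\ge0:\Pb(\Xi>\delta)\le\alpha\}$, and let $0<\alpha<1/4$. Under every $P\in\cP$, the intervals $\widetilde R(a)\pm C\delta_{\alpha/C}$ cover $R(a)$ for all $a\in\cA$ with probability at least $1-\alpha$. No band with a common nonrandom half-width below $\delta_{4\alpha}/15$ has this property.
\end{corollary}

\begin{proof}
Apply part (i) of Theorem~\ref{thm:main} to $\widetilde R$, and part (ii) to the center of the competing band.
\end{proof}

\begin{remark}[The relevance spectrum]
Because $\widetilde v\ge0$, the matrix $\sum_i\widetilde v_iz_iz_i'$ is positive semidefinite. When $\cA$ contains all contrasts, $\cL(\widetilde R)$ is its operator-norm distance from $\sum_iv_iz_iz_i'$. By Weyl's inequality, Theorem~\ref{thm:main}(i) also bounds the error in every generalized eigenvalue of the pencil in \citet[Remark 1]{Hounyo}.
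\end{remark}

\section{The Plug-In Sample Analogue}
\label{sec:plugin}

The estimator of \citet{Hounyo} is $\widehat R(a)=\sum_iw_i(a)\hat u_i^2/\hat\sigma^2$, where $\hat\sigma^2=n^{-1}\sum_i\hat u_i^2$. It does not attain the bound of Theorem~\ref{thm:main} in general.

\begin{proposition}[Failure of the plug-in ratio]
\label{prop:plugin}
For every design satisfying Assumption~\ref{ass:design} there is $P\in\cP$ with $\sup_aR(a)\le2$ and
\[
P\Bigl(\sup_{a\ne0}\widehat R(a)\ge\frac{\gamma k}{20\sqrt n}\Bigr)\ge\frac15 .
\]
\end{proposition}

\begin{proof}
Let $\Lambda=(\sum_ih_i^2)^{1/2}\ge k/\sqrt n$. Mark observation $i$ with probability $h_i^2/\Lambda^2$, independently. Let $u_i=\eps_i\sqrt{\Lambda/h_i}$ if $i$ is marked, and $u_i=\eps_i$ otherwise. Then $1\le\sigma_i^2\le2$ and $\E u_i^4\le2$, so $P\in\cP$ and $R\le2$.

Some observation is marked with probability at least $1-e^{-1}$. Given the marks, let $i$ be the first such observation. The variable $\hat u_i-M_{ii}u_i$ is symmetric and independent of $u_i$. So $h_i\hat u_i^2\ge h_iM_{ii}^2u_i^2\ge\gamma\Lambda$ with conditional probability at least one half. The contrast $a=x_i$ has $w_i(a)=h_i$, whence $\widehat R(x_i)\ge h_i\hat u_i^2/\hat\sigma^2$. Finally, $P(\hat\sigma^2>20)\le0.1$ by Markov's inequality, and $(1-e^{-1})/2-0.1>0.2$.
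\end{proof}

\section{Examples}
\label{sec:examples}

The first two examples show that $n$ and $k$ do not determine what can be learned. The last two show that the thresholds in our assumptions are sharp.

\subsection{Design 1: Gaussian Regressors}

Let the $x_i$ be i.i.d.\ centered normal with nonsingular covariance, let $k=o(n)$, and let $\cA$ contain all contrasts. We condition on $X$. Neither $H$ nor $\Xi$ changes under reparametrization, so we may take $x_i\sim N(0,I)$. For any $N$, $\E\|\sum_{i\le N}(x_ix_i'-I)\|$ is at most an absolute constant times $\sqrt{Nk}+k$ \citep[Theorem 4.7.1]{Vershynin}. Thus $\|X'X/n-I\|\to0$ in probability. Since $\max_i\|x_i\|^2=O_p(k+\log n)$, Assumption~\ref{ass:design} holds with $\gamma=1/2$ with probability tending to one. By \eqref{eq:all},
\[
\Xi\le\Bigl\|\sum_i(\eps_i-\bar\eps)(x_ix_i'-I)\Bigr\|\Big/\lambda_{\min}(X'X).
\]
Splitting the sum by the sign of $\eps_i$ gives $\rho=O_p(\sqrt{k/n})$. So $\widetilde R$ is uniformly consistent over all contrasts whenever $k=o(n)$. By Proposition~\ref{prop:plugin}, $\widehat R$ is not once $k/\sqrt n\to\infty$.

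\subsection{Design 2: Many Small Groups}

Take dummies for $k=2^m$ groups of size $m$, let $\cA$ be the group means, and let $m\to\infty$. Every leverage equals $k/n=1/m$, and each ratio separately can be estimated at rate $m^{-1/2}$. However, $\Xi=\max_g|\bar\eps_g-\bar\eps|$, where $\bar\eps_g$ is the average sign in group $g$. Some group has only positive signs with probability at least $1-e^{-1}$. Hence $\rho\not\to0$, and no estimator is uniformly consistent. Design 1 with the same $n$ and $k$ has $\rho=O_p(m^{-1/2})$.

\subsection{Design 3: Leverage Equal to One Half}

Let $n=2m$ with $m\ge4$ even, and let $f,g\in\R^m$ be orthonormal with entries $\pm m^{-1/2}$. Let the column space of $X$ be spanned by $(f,0)$, $(0,g)$ and the vectors $(z,z)$ with $z\perp f,g$. Then $h_i=\frac12(1-2/m)+1/m=\frac12$ for every $i$. The contrast with $X(X'X)^{-1}a=(f,0)$ has weights $1/m$ on the first half of the sample, so $\rho\le n^{-1/2}$.

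Let the errors be normal, with variance $1+\vartheta$ on the first half and $1-\vartheta$ on the second, where $\vartheta\in\{0,1/4\}$. Then $R(a)=1+\vartheta$. The residual space has an orthonormal basis made of $(g,0)$, $(0,f)$ and vectors $(z,-z)/\sqrt2$ with $z\perp f,g$. In this basis $Mu$ has independent coordinates with variances $1+\vartheta,1-\vartheta,1,\dots,1$. The total variation distance between its two laws is therefore $1-c$, for a constant $c>0$ free of $n$.

Give $X\beta$ the prior $N(0,\tau H)$ and let $\tau\to\infty$. A shift by $Hu$ then has a vanishing effect on this prior in total variation. So the distance between the two marginal laws of $y$ tends to $1-c$. Every estimator thus has $\sup_{P\in\cP}P(|\check R(a)-R(a)|\ge1/8)\ge c/2$. The sufficient condition $\max_ih_i\le(1-\gamma)/2$ cannot be replaced by $\max_ih_i\le1/2$.

\subsection{Design 4: Fewer Than Four Moments}

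Take two groups of size $n/2$ and let $a'\beta$ be the first group mean, so that $\rho\le n^{-1/2}$. Fix $2<q<4$. Under one law all errors are fair signs. Under a second, each error in the first group is independently multiplied by $n^{1/q}$ with probability $1/n$. Both laws satisfy $\E|u_i|^q\le2\bar\sigma^q$, and their total variation distance is at most one half. With $\Delta=(n^{2/q}-1)/n$, their ratios differ by $\Delta/(2+\Delta)\ge\Delta/3$. Under one of them, any estimator errs by at least $\Delta/6$ with probability at least $1/4$. Since $\sqrt n\,\Delta\to\infty$, Theorem~\ref{thm:main}(i) fails if only $q$th moments are bounded.

\section{Practical Guidance}
\label{sec:practice}

\paragraph{Before examining outcomes.}
The law of $\Xi$ can be simulated from the regressors. Each draw costs one matrix product for a finite family, or one eigenvalue calculation for all contrasts. Its quantiles give the order of the attainable precision, and Corollary~\ref{cor:bands} turns them into an explicit lower bound on the width of any valid fixed-width band.

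\paragraph{When one contrast is fixed in advance.}
With few regressors, the normal approximation of \citet{Hounyo} remains the natural source of a numerical interval. Our upper constant is too large for that use.

\paragraph{When contrasts are searched.}
A large maximum of $\widehat R(a)$ is not by itself evidence that heteroskedasticity matters. If $k$ is large relative to $\sqrt n$, one error from a distribution with small kurtosis can produce it.

\section{Conclusion}
\label{sec:conclusion}

Evaluated at the true variances, the covariance in the directional identity says whether heteroskedasticity matters for a contrast. Evaluated at random signs, the same covariance says how accurately the data can answer that question for a family of contrasts. This holds in finite samples, under four moments, with proportionally many regressors, and no estimator improves on it by more than a constant factor.

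Three questions remain. One is whether a polynomial-time estimator attains the bound with moderate constants. Another is the minimax error when $M\circ M$ is nearly singular, where Design 3 shows that $\Xi$ is no longer the answer. The third is the extension to clustered errors.

\appendix
\section{Proofs of Auxiliary Results}

In Appendices~\ref{app:upper}--\ref{app:finish}, $B$ and $u$ are as in Proposition~\ref{prop:principle}. We take $j_0=2^{13}$ and $c_0=2^{-j_0}$, and choose $C_0$ in Appendix~\ref{app:finish}. If $b_i=0$, row $i$ of $B$ vanishes and we delete that coordinate. Write $e_i$ for the coordinate vectors, and put
\[
A=B^{1/2},\qquad \theta=\sum_ib_i\sigma_i^2,\qquad \nu=\|B\|_F^2=\sum_ir_i .
\]
We often use $\sigma_i^2\le1$ and $b_i^2\le r_i$.

\subsection{The upper tail}
\label{app:upper}

\begin{lemma}
\label{lem:upper}
With probability at least $1-2e^{-p}$, $F_B(u)\le\theta/2+15\nu+p+C_0(4\nu+p)$.
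\end{lemma}

\begin{proof}
Let $\xi_i=u_i\one\{b_iu_i^2\le1\}$ and $o_i=u_i-\xi_i$. Put $G=B(I-10B)^{-1}$, so that $B\preceq G\preceq B+20B^2\preceq2B$.

\emph{Step 1: One coordinate.}
Fix a number $\eta$ with $|\eta|\le\kappa_i$, and let $Y=\eta\xi_i+G_{ii}\xi_i^2/2$. We have $G_{ii}\xi_i^2/2\le1$ and $|\eta\xi_i|\le\frac1{10}\log(1/b_i)$. If $|\eta\xi_i|\le1$, then $Y\le2$ and $e^Y\le1+Y+2Y^2$. Otherwise
\[
e^Y\le e\,b_i^{-1/10}\eta^4\xi_i^4\le\eta^2\xi_i^4/2,
\]
because $e\,b_i^{-1/10}\kappa_i^2\le1/2$. As $1+Y+2Y^2\ge0$, in both cases $e^Y\le1+Y+2Y^2+\eta^2\xi_i^4/2$. Also $|\E\xi_i|=|\E o_i|\le b_i^{3/2}\le b_i$ and $\E Y^2\le2\eta^2+2b_i^2$. It follows that
\begin{equation}
\log\E\exp(\eta\xi_i+G_{ii}\xi_i^2/2)\le G_{ii}\sigma_i^2/2+5\eta^2+5b_i^2 .
\label{eq:mgf}
\end{equation}

\emph{Step 2: Change of measure.}
Let $\Lambda(\omega)=\sum_i\log\E e^{\omega_i\xi_i}$, a nonrandom function. Let $W=\E_\omega\exp\{\omega'\xi-\Lambda(\omega)\}$, where $\omega\sim N(0,G)$. Then $\E W=1$. For any $z$, shift $\omega$ by $\eta=Gz$ and apply Jensen's inequality to get
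\[
\log W\ge\eta'\xi-\tfrac12z'Gz-\E_\omega\Lambda(\omega+\eta).
\]
This holds for all $z$ at once. If $|\eta_i|\le\kappa_i$ for all $i$, then Jensen's inequality and \eqref{eq:mgf} give
\[
\E_\omega\Lambda(\omega+\eta)\le\tfrac12\sum_iG_{ii}\sigma_i^2+5\|\eta\|^2+5\nu\le\theta/2+5\|\eta\|^2+15\nu .
\]
Let $s^*$ minimize $\frac12(\xi-s)'B(\xi-s)+\sum_i\kappa_i|s_i|$, and call the minimum $\Phi$. Put $\zeta=\xi-s^*$ and $\eta=B\zeta$. The first-order conditions give $|\eta_i|\le\kappa_i$ and $\eta's^*=\sum_i\kappa_i|s_i^*|$. Hence $\Phi=\eta'\xi-\frac12\zeta'B\zeta$. For $z=(I-10B)\zeta$ we have $Gz=\eta$ and $z'Gz=\zeta'B\zeta-10\|\eta\|^2$. The terms in $\|\eta\|^2$ cancel, leaving
\[
\Phi\le\theta/2+15\nu+\log W .
\]

\emph{Step 3: Large errors.}
As a function of $|s|$, $\phi_i$ is concave, nondecreasing and zero at zero, so it is subadditive. Taking $s=s^*+o$ in \eqref{eq:F} gives $F_B(u)\le\Phi+\sum_i\phi_i(o_i)$. If $o_i\ne0$, then $r_iu_i^4>1$ and
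\[
e^{\phi_i(o_i)/C_0}\le e+r_i^{1/4}|u_i|\le4r_iu_i^4 .
\]
Thus $\E\exp\{\sum_i\phi_i(o_i)/C_0\}\le\prod_i(1+4r_i)\le e^{4\nu}$. Apply Markov's inequality to this variable and to $W$.
\end{proof}

\subsection{A spectral truncation}
\label{app:spectral}

For the lower tail we must rule out every shift $s$ in \eqref{eq:F}. We truncate the errors at a different level in each part of the spectrum of $B$.

For $j\ge j_0$ let $\Pi_j$ be the spectral projection of $B$ for the interval $(2^{-j-1},2^{-j}]$, and let $A_j=\Pi_jA$. Finitely many $A_j$ are nonzero. They are symmetric, have orthogonal ranges, sum to $A$, and satisfy $\|A_j\|^2\le2^{-j}$.

Let $\cF_j$ be generated by the variables $u_i\one\{u_i^2>2^j\}$, $i\le n$, and let $\cF_{j_0-1}$ be generated by $u$. These $\sigma$-fields decrease in $j$. Set $m^j=\E(u\mid\cF_j)$. For $j\ge j_0$, $m_i^j$ equals $u_i$ if $u_i^2>2^j$, and equals the constant $\E(u_i\mid u_i^2\le2^j)$ otherwise. Write
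\[
Au=Z+O,\qquad Z=\sum_{j\ge j_0}A_j(u-m^j),\qquad O=\sum_{j\ge j_0}A_jm^j .
\]

\begin{lemma}
\label{lem:Z}
$\E\exp(-\|Z\|^2/2)\le\sqrt2\exp(-\theta/2+60\nu)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Moments.}
We have $\E u_i^2\one\{u_i^2>2^j\}\le2^{-j}$ and $\Pb(u_i^2>2^j)\le1/2$. Since $\E u_i=0$, the Cauchy--Schwarz inequality gives $\E(m_i^j)^2\le2^{1-j}$. The coordinates of $m^j$ are independent and centered, so
\[
\E\|O\|^2\le\sum_j2^{1-j}\|A_j\|_F^2\le4\nu .
\]
Conditioning the $j$th term on $\cF_j$ shows $\E Z'O=0$. Hence $\Gamma=\E ZZ'$ has $\tr\Gamma\ge\theta-4\nu$.

Next, $Z$ is the sum of the independent centered vectors $Z_i=\sum_j(u_i-m_i^j)A_je_i$, and $\E(u_i-m_i^j)^4\le16$. By orthogonality and Minkowski's inequality, $\E\|Z_i\|^4\le16b_i^2$. The seminorms $N_i(g)=\{\E(g'Z_i)^4\}^{1/4}$ satisfy $N_i(g)\le2\sum_j|e_i'A_jg|$. Therefore
\begin{equation}
\sum_iN_i(g)^2\le4\Bigl(\sum_j2^{-j/2}\|\Pi_jg\|\Bigr)^2\le8c_0\|g\|^2 .
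\label{eq:N}
\end{equation}
In particular $\|\Gamma\|\le1$. From $Z=Au-O$ we get $\Gamma\preceq2B+2\E OO'$. Thus
\[
\tr\Gamma^2\le2\tr(\Gamma B)+8\nu\le\tfrac12\tr\Gamma^2+10\nu,
\]
and so $\tr\Gamma^2\le20\nu$.

\emph{Step 2: Characteristic functions.}
Let $Y$ be centered with $\E Y^4=N^4$, and let $Y^*$ be an independent copy. Then
\[
|\E e^{\mathrm iY}|^2=\E\cos(Y-Y^*)\le\min\{1,\,1-\E Y^2+N^4/3\}\le\exp\{-\E Y^2+\min(N^2,N^4)\}.
\]
Let $g\sim N(0,I)$, and define $f\ge0$ by $f(g)^2=\sum_i\min\{N_i(g)^2,N_i(g)^4\}$. The last display and the Cauchy--Schwarz inequality give
\[
\E e^{-\|Z\|^2/2}=\E_g\prod_i\E e^{\mathrm ig'Z_i}\le\bigl(\E e^{-g'\Gamma g}\bigr)^{1/2}\bigl(\E e^{f(g)^2}\bigr)^{1/2}.
\]
The first expectation on the right is $\det(I+2\Gamma)^{-1/2}\le\exp(-\tr\Gamma+\tr\Gamma^2)\le e^{-\theta+24\nu}$.

For the second, $\E f^2\le3\sum_i\E\|Z_i\|^4\le48\nu$. The map $N\mapsto\min(N,N^2)$ is $2$-Lipschitz on $[0,\infty)$, so by \eqref{eq:N} $f$ is $\sqrt{32c_0}$-Lipschitz. Gaussian concentration gives $\Pb(f-\E f>x)\le e^{-4x^2}$, whence $\E e^{2(f-\E f)_+^2}\le2$. Since $f^2\le2(\E f)^2+2(f-\E f)_+^2$, we obtain $\E e^{f^2}\le2e^{96\nu}$.
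\end{proof}

\subsection{The effect of a fixed shift}
\label{app:shift}

Let $L$ range over $j_0,2j_0,4j_0,\dots$, so that $\sum_L1/L=2/j_0$. Put $P_L=\sum_{L\le j<2L}\Pi_j$. The factor $L$ in the next lemma is what will pay for a union bound over shifts.

\begin{lemma}
\label{lem:shift}
For each $L$ and each fixed $s\in\R^n$,
\[
\E\exp\Bigl[\frac L{144}\bigl\{\|P_LZ\|^2-\|P_LA(u-s)\|^2\bigr\}\Bigr]\le1 .
\]
\end{lemma}

\begin{proof}
Sums over $j$ run over $L\le j<2L$. Let $\Delta_j=A_j(m^j-s)$, which is $\cF_j$-measurable. Then
\[
\tfrac12\|P_LA(u-s)\|^2-\tfrac12\|P_LZ\|^2=S+\tfrac12\sum_j\|\Delta_j\|^2,\qquad S=\sum_j\Delta_j'A_j(u-m^j).
\]
With $d^l=m^{l-1}-m^l$ we have $u-m^j=\sum_{l=j_0}^jd^l$. Hence $S=\sum_{l=j_0}^{2L-1}\psi_l'd^l$, where $\psi_l=\sum_{j\ge l}A_j\Delta_j$. The vector $\psi_l$ is $\cF_l$-measurable, and $\|\psi_l\|^2\le\sum_{j\ge l}2^{-j}\|\Delta_j\|^2$.

Given $\cF_l$, the coordinates of $d^l$ are independent and centered. Coordinate $i$ vanishes if $u_i^2>2^l$. Otherwise it is bounded by $\tau=2^{1+l/2}$ and has conditional variance at most $\E(u_i^2\mid u_i^2\le2^l)\le1$. A centered variable $D$ with $|D|\le\tau$ and $\E D^2\le1$ satisfies, for all real $x$,
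\[
\log\E e^{xD}\le\min\{x^2e^{|x|\tau}/2,\ |x|\tau\}\le x^2\tau^2/\log\tau\le12x^22^l/l .
\]
The middle inequality uses the first term when $|x|\tau\le\log\tau$ and the second otherwise. Conditioning successively on $\cF_{j_0},\cF_{j_0+1},\dots$ gives, for every $\lambda$,
\[
\E\exp\Bigl\{-\lambda S-12\lambda^2\sum_l\frac{2^l}l\|\psi_l\|^2\Bigr\}\le1 .
\]
Because $\sum_{l=1}^j2^l/l\le3\cdot2^j/j$, the sum over $l$ is at most $(3/L)\sum_j\|\Delta_j\|^2$. Take $\lambda=L/72$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:principle}}
\label{app:finish}

Let $b_{iL}=\|P_LAe_i\|^2$. The eigenvalues selected by $P_L$ lie in $(2^{-2L},2^{-L}]$, so
\begin{equation}
b_{iL}\le\min\{b_i,\ 2^{-L},\ 2^{2L}r_i\}.
\label{eq:biL}
\end{equation}
For a given $L$, coordinates with $b_{iL}=0$ do not affect $P_LA(u-s)$ and are omitted.

\paragraph{Step 1: A lattice of shifts.}
For an integer vector $q$, put $s_i(q)=q_i/\sqrt{b_{iL}}$ and $c_L(q)=2\sum_{i:q_i\ne0}\log(|q_i|/b_{iL})$. Then
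\[
\sum_qe^{-c_L(q)}=\prod_i(1+\pi^2b_{iL}^2/3)\le e^{4\nu}.
\]
Sum Lemma~\ref{lem:shift} with these weights and apply Markov's inequality. With probability at least $1-e^{-p}/L$, every $q$ satisfies
\begin{equation}
\tfrac12\|P_LA\{u-s(q)\}\|^2+\frac{72}Lc_L(q)\ge\tfrac12\|P_LZ\|^2-\frac{72}L(4\nu+p+\log L).
\label{eq:lattice}
\end{equation}
With probability at least $1-e^{-p}$ this holds for all $L$. Fix $u$ in that event.

\paragraph{Step 2: Rounding.}
Let $s\in\R^n$ be arbitrary. Put $z_{iL}=\sqrt{b_{iL}}\,|s_i|$ and
\[
\chi_{iL}=\frac{\min(z_{iL},1)}L\log\frac{1+z_{iL}}{b_{iL}},
\]
with $\chi_{iL}=0$ if $b_{iL}=0$. Round each $\sqrt{b_{iL}}\,s_i$ to an adjacent integer $q_i$, independently and without bias. Both $\operatorname{Var}(q_i)$ and $\Pb(q_i\ne0)$ are at most $\min(z_{iL},1)$, and $|q_i|\le1+z_{iL}$. Also $\frac12\min(z_{iL},1)\le\chi_{iL}$ by \eqref{eq:biL}. Averaged over the rounding, the left side of \eqref{eq:lattice} is therefore at most $\frac12\|P_LA(u-s)\|^2+145\sum_i\chi_{iL}$. Summing over $L$ gives, with $C'$ absolute,
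\begin{equation}
\tfrac12(u-s)'B(u-s)+145\sum_i\sum_L\chi_{iL}\ge\tfrac12\|Z\|^2-C'(\nu+p).
\label{eq:rounded}
\end{equation}

\paragraph{Step 3: The penalty covers the rounding cost.}
We show that $145\sum_L\chi_{iL}\le\phi_i(s_i)$ by checking both branches of \eqref{eq:pen}. Assume $s_i\ne0$ and write $z=z_{iL}$.

The function $\sqrt b\log(1/b)$ increases on $(0,c_0]$. So $L\chi_{iL}\le2z\log(1/b_{iL})\le20\kappa_i|s_i|$, and
\[
145\sum_L\chi_{iL}\le5800\,\kappa_i|s_i|/j_0\le\kappa_i|s_i|.
\]

For the other branch let $\lambda=\log_2(2+s_i^2)\ge1$ and $Y=r_i^{1/4}|s_i|$. Note that $1/b_{iL}=s_i^2/z^2$. If $z\ge1$, then $L\chi_{iL}\le\log(2s_i^2)\le2\lambda$. If $z<1$, then $L\chi_{iL}\le z\{2\lambda+2\log(1/z)\}\le4\lambda\sqrt z$. In both cases
\[
\chi_{iL}\le4(\lambda/L)\min(1,\sqrt z).
\]
The terms with $L\ge\lambda/4$ sum to at most $32$. If $L<\lambda/4$, then $s_i^2\ge2^{\lambda-1}$, and \eqref{eq:biL} gives $z^2\le2^{\lambda/2}Y^4/s_i^2\le2Y^42^{-\lambda/2}$. These terms sum to at most $4\lambda\min(1,2Y2^{-\lambda/8})$. If $Y\le2^{\lambda/16}$, this is at most $8\lambda2^{-\lambda/16}$, which is bounded. Otherwise it is at most $64\log_2Y$. Hence $145\sum_L\chi_{iL}\le C_0\log(e+Y)$ for an absolute constant, which we take as $C_0$.

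\paragraph{Step 4: Conclusion.}
Take the infimum over $s$ in \eqref{eq:rounded}. With probability at least $1-e^{-p}$,
\[
F_B(u)\ge\tfrac12\|Z\|^2-C'(\nu+p).
\]
By Lemma~\ref{lem:Z}, $\frac12\|Z\|^2\ge\theta/2-60\nu-p$ with probability at least $1-\sqrt2e^{-p}$. Together with Lemma~\ref{lem:upper}, this bounds $|2F_B(u)-\theta|$ by an absolute multiple of $\nu+p$, outside an event of probability at most $5e^{-p}$. Replacing $p$ by $3p$ completes the proof.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:scalar}}
\label{app:scalar}

Here $C'$ denotes constants depending only on $K$ and $\gamma$. It suffices to attain the error $C'\sqrt p\,\|d\|$ for $d\ne0$. Indeed, split $d=d^1+d^2$ optimally, estimate $(d^2)'v$, and use $|(d^1)'v|\le K\|d^1\|_1$.

Let $\epsilon=\min\{c_0,\gamma/(16KC_1)\}$, and let $c_1\in(0,\epsilon^2]$ be a constant fixed in Step 3. If $p>c_1n$, the estimate $0$ suffices, because $|d'v|\le K\sqrt n\,\|d\|$. Assume from now on that $1\le p\le c_1n$.

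\paragraph{Step 1: A given scale.}
Let $c=(M\circ M)^{-1}d$ and $B_*=M\diag(c)M$. Then $B_*X=0$, the diagonal of $B_*$ is $d$, and
\[
\|B_*\|_F^2=c'(M\circ M)c\le\|d\|^2/\gamma .
\]
Put $\lambda=\sqrt p/\|B_*\|_F$ and decompose $\lambda B_*=B_+-B_-+B_0$ spectrally. Here $B_0$ carries the eigenvalues of modulus above $c_0$, and $B_\pm$ are the positive and negative parts of the rest. Then $B_\pm X=0$, $\|B_\pm\|\le c_0$ and $\|B_\pm\|_F^2\le p$. The absolute eigenvalues of $B_0$ sum to at most $p/c_0$. For $\tau>0$ define
\[
T_\tau(d,p)=\frac{2\tau}\lambda\bigl\{F_{B_+}(\hat u/\sqrt\tau)-F_{B_-}(\hat u/\sqrt\tau)\bigr\}.
\]
Its value is unchanged if $\hat u$ is replaced by $u$. If $\tau\ge K\bar\sigma^2$, then $u/\sqrt\tau$ satisfies the conditions of Proposition~\ref{prop:principle}, and $|\tr(B_0\Sigma)|\le\tau p/c_0$. So with probability at least $1-2e^{-p}$,
\begin{equation}
\Bigl|T_\tau(d,p)-\sum_id_i\sigma_i^2\Bigr|\le(4C_1+c_0^{-1})\,\tau\sqrt{p/\gamma}\,\|d\| .
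\label{eq:scale}
\end{equation}

\paragraph{Step 2: Estimating the scale.}
Let $Q(\tau)=2F_{\epsilon M}(\hat u/\sqrt\tau)/(\epsilon n)$. Replacing $s$ by $xs$ in \eqref{eq:F} shows that $F_B(xy)\le F_B(y)$ for $0<x\le1$. Hence $Q$ is nonincreasing. Fix $\tau\ge K\bar\sigma^2$ and apply Proposition~\ref{prop:principle} with exponent $\epsilon^2n\ge p$. With probability at least $1-e^{-p}$,
\[
\Bigl|Q(\tau)-\frac1{n\tau}\sum_iM_{ii}\sigma_i^2\Bigr|\le2C_1\epsilon\le\frac\gamma{8K}.
\]
The centering term lies between $\gamma\bar\sigma^2/\tau$ and $\bar\sigma^2/\tau$.

Let $\tau_1$ and $\tau_2$ be the smallest integer powers of two that are at least $K\bar\sigma^2$ and $8K\bar\sigma^2/\gamma$, respectively. With probability at least $1-2e^{-p}$, we have $Q(\tau_1)>\gamma/(4K)\ge Q(\tau_2)$. Let $\hat\tau$ be the smallest integer power of two with $Q(\hat\tau)\le\gamma/(4K)$, and set $\hat\tau=1$ if there is no smallest one. On that event $\hat\tau\in(\tau_1,\tau_2]$. This interval contains at most $\log_2(16/\gamma)$ powers of two, all below $16K\bar\sigma^2/\gamma$.

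\paragraph{Step 3: The ratio.}
Let $N=T_{\hat\tau}(d,p)$ and $D=T_{\hat\tau}(\one/n,p)$. Apply \eqref{eq:scale} to $d$ and to $\one/n$ at each power of two in $(\tau_1,\tau_2]$. With probability at least $1-C'e^{-p}$,
\[
|N/\bar\sigma^2-d'v|\le C'\sqrt p\,\|d\|,\qquad |D/\bar\sigma^2-1|\le C'\sqrt{p/n}.
\]
This $C'$ does not depend on $c_1$. Choose $c_1$ so that $C'\sqrt{c_1}\le1/2$. The estimate $N/D$, taken as $0$ if $D=0$, then has error at most
\[
2C'\sqrt p\,\|d\|+2C'|d'v|\sqrt{p/n}\le2C'(1+K)\sqrt p\,\|d\| .
\]
\hfill$\square$

\end{document}
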